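\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\Cvx}{\mathcal{C}}
\newcommand{\Risk}{\mathcal{R}_N}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hI}{\widehat{I}}

\title{Exact Minimax Rates for Mutual Information with Lipschitz Generators, and a Phase Transition at Smoothness $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EDGE estimator of Noshad, Zeng and Hero is stated to estimate general mutual information with mean squared error $O(1/N)$ for every convex Lipschitz generator, provided the density on $\R^d$ has $d$ derivatives. We show that no estimator can do this, and we find the best possible rates. Fix $d\ge2$ and consider an $s$-H\"older ball of densities on $[0,1]^d$ that are bounded away from zero. For the total variation generator, and also for all convex Lipschitz generators at once, the minimax root mean squared error is of order $N^{-s/(2s+d)}(\log N)^{-(s+d)/(2s+d)}$. For convex generators of H\"older smoothness $\beta\in[1,2)$, the parametric rate is attainable exactly when $2s(\beta-1)\ge d$.

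Without convexity, treating all Lipschitz generators at once amounts to estimating the law of the density ratio in Wasserstein distance. This problem has a phase transition at $s=d$. Its minimax rate is the one above for $s<d$, is $N^{-s/(2s+d)}$ for $s>d$, and is $N^{-1/3}(\log\log N)^{-2/3}$ for $s=d$. The upper bounds use a product of estimators at several bin widths and, at $s=d$, a quantitative form of Sard's theorem.
\end{abstract}

\section{Introduction}

Mutual information (MI) measures the dependence between two random vectors. Replacing Shannon's $t\log t$ by another convex generator $g$ gives the general MI, which includes the total variation distance from independence. For smooth generators and sufficiently smooth densities, several methods estimate such functionals with the parametric mean squared error (MSE) $O(1/N)$ \cite{BM,Krish,Kand,Moon,BS}.

Noshad, Zeng and Hero \cite{EDGE} introduced a linear time method, the ensemble dependency graph estimator (EDGE). It bins the samples by hashing, estimates the density ratio on each pair of bins, and combines the results for several bin widths. Theorem 4.1 of \cite{EDGE} states that the MSE is $O(1/N)$ when the density has $d$ bounded derivatives, where $d$ is the joint dimension. Two features of this proposal stand out. The only regularity required of the convex generator is Lipschitz continuity. Also, the graphs do not depend on the generator, so one summary of the data serves every $g$. We determine how well any estimator can do in these two respects.

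Nonsmooth functionals are known to be harder than smooth ones. For the $L_1$ norm of an $s$-H\"older signal in white noise, Lepski, Nemirovski and Spokoiny \cite{LNS} obtained the error $(N\log N)^{-s/(2s+1)}$, with a lower bound that is smaller by a power of $\log N$. Han, Jiao and Mukherjee \cite{HJM} proved that this error is optimal on Besov balls with a finite integrability index, which are larger than H\"older balls. Logarithmic gains are also known for the excess mass \cite{BMT} and the entropy \cite{HJWW} of a density. For discrete distributions, Han, Jiao and Weissman \cite{HJW} estimated many symmetric functionals at once by estimating the sorted probabilities.

Our minimax results concern a fixed $s$-H\"older ball of densities on $[0,1]^d$, $d\ge2$, that are bounded away from zero. They are expressed through the quantity
\begin{equation}\label{eq:delta}
\delta_N(m):=\frac1m\Big(\frac mN\Big)^{s/(2s+d)} .
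\end{equation}
\begin{itemize}
\item For convex generators of smoothness $\beta\in[1,2)$, the minimax root MSE is of order $\delta_N(\log N)^\beta+N^{-1/2}$. This holds for the single generator $|t-1|^\beta$ and for the whole class at once. At $s=d$, the optimal MSE for convex Lipschitz generators is therefore $N^{-2/3}(\log N)^{-4/3}$, and the parametric rate needs $\beta\ge3/2$.
\item Every estimator of the total variation MI fails to have MSE $O(1/N)$ at some fixed $C^\infty$ density. So Theorem 4.1 of \cite{EDGE} does not hold in its stated generality, even with a constant that depends on the density.
\item For all Lipschitz generators at once, convex or not, the minimax root MSE is of order $\delta_N(m)$. Here $m=\log N$ if $s<d$, $m=\log\log N$ if $s=d$, and $m=1$ if $s>d$. The smoothness assumed in \cite{EDGE} is exactly the critical one.
\end{itemize}

Section \ref{sec:mi} defines the problem and Section \ref{sec:est} constructs the estimator. Section \ref{sec:rates} states the rates and compares them with earlier work. The proofs are in the appendices.

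\section{Mutual Information}\label{sec:mi}

Let $Z=(X,Y)$ have density $f$ on $[0,1]^{d_X}\times[0,1]^{d_Y}$, where $d_X,d_Y\ge1$ and $d=d_X+d_Y$. We observe $N$ independent copies of $Z$. Write $q(x,y)=f_X(x)f_Y(y)$ for the product of the marginal densities and $\rho=f/q$ for the density ratio. The general MI with generator $g$ is
\begin{equation}
I(g):=\int q(z)\,g(\rho(z))\,dz .
\end{equation}

\subsection{The Dependence Spectrum}

We call the law of $\rho$ under $q$ the \emph{dependence spectrum}. Thus $I(g)$ is the integral of $g$ against the spectrum. A dependence graph in the sense of \cite{EDGE}, with vertex weights $\omega_i,\omega'_j$ and edge weights $\omega_{ij}$, estimates the spectrum by putting mass $\omega_i\omega_j'$ at the point $\omega_{ij}$.

\section{The Estimator of MI}\label{sec:est}

\subsection{Assumptions}

Fix $s>0$ and $R>1$, and put $k=\lceil s\rceil-1$. Let $\|f\|_s$ be the largest of the sup norms of the partial derivatives of order at most $k$ and the $(s-k)$-H\"older constants of those of order $k$.

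\medskip\noindent\textbf{A1.} The density belongs to $\mathcal P:=\{f:\ \|f\|_s\le R,\ f\ge1/R\text{ on }[0,1]^d\}$.

\medskip\noindent\textbf{A2.} The generator $g:\R\to\R$ has $g(1)=0$ and belongs to one of the following classes.
\begin{itemize}
\item $\Lip$ is the class of $1$-Lipschitz generators.
\item $\Cvx_\beta$, for $1\le\beta<2$, is the class of convex generators whose right derivative satisfies $|g'(1)|\le1$ and $|g'(t)-g'(t')|\le|t-t'|^{\beta-1}$ for $t\ne t'$.
\end{itemize}
Every convex Lipschitz generator is a multiple of a member of $\Cvx_1$. The generator $g_\beta(t):=|t-1|^\beta$ satisfies $g_\beta/4\in\Cvx_\beta$. For a class $\mathcal G$ of generators, the minimax risk is
\begin{equation}
\Risk(\mathcal G):=\inf_{\hI}\ \sup_{f\in\mathcal P}\Big(\E\sup_{g\in\mathcal G}|\hI(g)-I(g)|^2\Big)^{1/2}.
\end{equation}
By Kantorovich duality and projection onto the probability measures, $\Risk(\Lip)$ is within a factor $2$ of the minimax risk for the spectrum in the Wasserstein distance $W_1$.

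Under A1, $\rho$ takes values in $[R^{-3},R^3]$ and $\|\rho\|_s\le C$. Here and below, $c$, $C$ and the constants in $\asymp$ are positive and may depend on $d,s,R,\beta$. Logarithms are natural and $N$ is large.

\subsection{The Base Estimator}

The construction has two parameters, $m\in\{1,\log\log N,\log N\}$ and a small constant $\gamma\in(0,1]$. Let $h=2^{-n}$ be the smallest power of two with $Nh^{2s+d}\ge m$, and put
\[
\delta:=h^s/m\asymp\delta_N(m).
\]
A \emph{cell} is a dyadic cube of side $h$. Let $K_l$ be the kernel of the orthogonal projection onto the piecewise polynomials of degree at most $k$ on the dyadic cubes of side $2^{-l}h$. The function $K_l(z,\cdot)$ is supported on the cube containing $z$. Scaling and Taylor's theorem give
\begin{equation}\label{eq:kernel}
|K_l|\le C(2^{-l}h)^{-d},\qquad \Big|\int K_l(z,\cdot)f-f(z)\Big|\le C(2^{-l}h)^s .
\end{equation}
Set $\Delta_0=K_0$ and $\Delta_l=K_l-K_{l-1}$. Choose $C_1$ so that $|\int\Delta_l(z,\cdot)f|\le C_1(2^{-l}h)^s$ for all $l\ge1$ and $f\in\mathcal P$. Define
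\[
J=\lceil(4/s)\log_2m\rceil,\qquad x_l=C_1\gamma m2^{-ls},\qquad p_l=\lceil e^2x_l+4\log m\rceil .
\]

Split the sample into four equal parts. From the first part, form independent Poisson processes $\Pi_0,\dots,\Pi_J$ with intensities $N_lf$, where $N_l=2^{-l}N/16$. The observations run out with probability at most $e^{-cN}$, and in that case we output $0$. For a point $z$, define the polynomials
\[
G_l(t)=\prod_{Z\in\Pi_l}\Big(1+\frac{t\,\Delta_l(z,Z)}{N_l}\Big)=\sum_{j\ge0}G_{l,j}t^j .
\]
For real $\lambda$, the base estimator of $e^{i\lambda f(z)}$ is
\begin{equation}\label{eq:base}
E_\lambda(z):=G_0(i\lambda)\prod_{l=1}^J\ \sum_{j<p_l}G_{l,j}(i\lambda)^j .
\end{equation}
It uses only the points in the cell of $z$, so different cells give independent estimators.

The fine levels are very noisy, but they carry little of $f$, so a low degree $p_l$ suffices there. As a result, \eqref{eq:base} resolves the value $f(z)$ at the scale $\delta$, which is $m$ times smaller than the bias $h^s$ of a single bin width.

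\begin{lemma}\label{lem:base}
Assume A1. There is a constant $C_0$, independent of $\gamma$, such that for $m\ge m_0(\gamma)$, $|\lambda|\le\gamma/\delta$ and all $z$,
\[
|\E E_\lambda(z)-e^{i\lambda f(z)}|\le Cm^{-3},\qquad \big(\E|E_\lambda(z)|^2\big)^{1/2}\le e^{C_0\gamma m}.
\]
\end{lemma}

\subsection{From the Base Estimator to MI}

The second part of the sample gives pilot estimates. Let $\hf(z)$ be the sample mean of $K_0(z,Z)$. Let $\hf_X$ and $\hf_Y$ be the analogous estimates of the marginals, on cubes with side of order $N^{-1/(2s+d-1)}$. Clip all three to $[1/R,R]$, and set $\hq=\hf_X\hf_Y$ and $\hr=\hf/\hq$.

Fix an even Schwartz probability density $\chi$ whose Fourier transform $\widehat\chi$ is supported in $[-1,1]$. Put $b=R^2\delta/\gamma$ and $\chi_b=b^{-1}\chi(\cdot/b)$, and define
\begin{equation}
D(z,v):=\operatorname{Re}\frac1{2\pi}\int\widehat\chi(b\omega)\,e^{-i\omega(\hr(z)+v)}E_{\omega/\hq(z)}(z)\,d\omega .
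\end{equation}
Let $A=C_2h^s$, where $C_2$ is a large constant fixed in Appendix A. Define a slope and a remainder by
\[
\kappa_g(t)=\begin{cases}0&\text{for the class }\Lip,\\[2pt] \dfrac{g(t+A)-g(t-A)}{2A}&\text{for the class }\Cvx_\beta,\end{cases}
\qquad r_g(t,v)=g(t+v)-g(t)-\kappa_g(t)v .
\]
Let $\mathbb P_N$ denote the average over the third part of the sample. Group the fourth part into pairs, and take $X$ from one member of each pair and $Y$ from the other. This gives independent draws from $q$, whose average we denote by $\mathbb Q_N$. The estimator is
\begin{equation}\label{eq:est}
\hI(g):=\mathbb P_N\big[\kappa_g(\hr)\big]+\mathbb Q_N\big[g(\hr)-\hr\,\kappa_g(\hr)\big]+\int\!\!\int_{-A}^{A}\hq(z)\,r_g(\hr(z),v)\,D(z,v)\,dv\,dz ,
\end{equation}
clipped to a fixed interval that contains all possible values of $I(g)$.

\section{Convergence Rates}\label{sec:rates}

The upper bounds below are proved in Appendices A and B. The lower bounds are proved in Appendix C, using only $C^\infty$ densities with uniform marginals.

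\subsection{Convex Generators}

\begin{theorem}\label{thm:convex}
Under A1, for every $s>0$ and $1\le\beta<2$,
\[
\Risk(\{g_\beta\})\asymp\Risk(\Cvx_\beta)\asymp\Big(N^{-\frac{s}{2s+d}}(\log N)^{-\frac{s+d}{2s+d}}\Big)^{\beta}+N^{-1/2}.
\]
The estimator \eqref{eq:est} with $m=\log N$ and small $\gamma$ attains this rate. In particular, the minimax MSE is $O(1/N)$ if and only if $2s(\beta-1)\ge d$.
\end{theorem}

A minimax bound lets the hard density change with $N$. The next statement uses a single density.

\begin{corollary}\label{cor:fixed}
For every sequence of estimators $\hI_N$ of $I(g_1)$, there is a $C^\infty$ density on $[0,1]^d$, with uniform marginals and values in $[1/2,3/2]$, at which $\limsup_N N\,\E(\hI_N-I(g_1))^2=\infty$.
\end{corollary}

This density and $g_1(t)=|t-1|$ satisfy all the assumptions of Theorem 4.1 in \cite{EDGE}. The proof given there takes the variance of an edge weight to be $O(1/N)$. For continuous variables and bin width $\epsilon$, that variance is of order $1/(N\epsilon^d)$.

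\subsection{All Lipschitz Generators}

\begin{theorem}\label{thm:spectrum}
Under A1,
\[
\Risk(\Lip)\asymp\begin{cases}
N^{-\frac s{2s+d}}(\log N)^{-\frac{s+d}{2s+d}},& s<d,\\[3pt]
N^{-1/3}(\log\log N)^{-2/3},& s=d,\\[3pt]
N^{-\frac s{2s+d}},& s>d.
\end{cases}
\]
The estimator \eqref{eq:est} with small $\gamma$ attains the first two rates, with $m=\log N$ and $m=\log\log N$ respectively. A plug-in estimator attains the third.
\end{theorem}

The transition has a geometric explanation. There are $h^{-d}$ cells and about $h^{-s}$ distinguishable levels of $\rho$. If $M$ cells share a level, their noise can be averaged, which allows $m\asymp\log M$. For $s<d$, counting forces $M$ to be a power of $N$. For $s>d$, there are smooth staircases that are flat on a fixed fraction of the cube and have $M=O(1)$. At $s=d$, which is also the critical smoothness in Sard's theorem, the worst case has $M$ equal to a power of $\log N$.

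\subsection{Comparison to Earlier Methods}

The $d$-dimensional analogue of the rate in \cite{LNS,HJM} is $(N\log N)^{-s/(2s+d)}$. For $\beta=1$, Theorem \ref{thm:convex} improves on it by the factor $(\log N)^{d/(2s+d)}$ and shows that no further gain is possible. The use of unbiased estimates of complex exponentials comes from \cite{LNS}; see also \cite{BMT}. Those methods work at one resolution and pay its full bias. The gain here comes from the level-dependent truncation in \eqref{eq:base}, which uses the uniform control of fine scales in a H\"older ball. The moment matching in our lower bounds follows \cite{LNS,CL}. The exponent $1+d/(2s)$ also appears as the smoothness threshold for general functionals in white noise \cite{Nem}.

The closest result to Theorem \ref{thm:spectrum} that we know is \cite{HJW}, from which we take the idea of working in windows around a pilot estimate. There, the logarithmic gain disappears when the alphabet size falls to about $N^{1/3}$, which is our number of cells at $s=d$. We know of no earlier exact rate for the spectrum of a smooth density ratio, and in particular none in the critical case. Our staircase is in the spirit of Whitney's example \cite{Whitney}. Lemma \ref{lem:sard} combines Yomdin's use of local polynomials \cite{Yomdin} with a quantitative version of the density point argument used for Sard's theorem at critical smoothness \cite{Bates}.

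\section{Conclusion}

For H\"older densities bounded away from zero on a cube, we found the minimax rates of general MI estimation with Lipschitz generators, up to constant factors. With $d$ derivatives, the parametric rate holds over $\Cvx_\beta$ exactly when $\beta\ge3/2$. At the same smoothness, the optimal rate for the whole spectrum improves on $N^{-1/3}$ by exactly $(\log\log N)^{2/3}$. The lower bounds hold regardless of computation. We have not analyzed the running time of \eqref{eq:est}.

\appendix

\section{Bias Proof}

\subsection{The Base Estimator}

\begin{proof}[Proof of Lemma \ref{lem:base}]
Put $\mu_l=\int\Delta_l(z,\cdot)f$ and $\sigma_l^2=N_l^{-1}\int\Delta_l(z,\cdot)^2f$. By \eqref{eq:kernel}, $Nh^d\ge mh^{-2s}$ and $|\lambda|\le\gamma mh^{-s}$,
\begin{equation}\label{eq:levels}
|\lambda\mu_l|\le x_l\quad(l\ge1),\qquad \lambda^2\sigma_l^2\le C\gamma^2m\,2^{l(d+1)}\quad(l\ge0).
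\end{equation}
For bounded complex $\psi$, a Poisson process satisfies $\E\prod_{Z\in\Pi_l}(1+\psi(Z))=\exp(N_l\int\psi f)$. Hence, for complex $t$,
\begin{equation}\label{eq:gen}
\E G_l(t)=e^{t\mu_l},\qquad \E|G_l(t)|^2=\exp\big(2\mu_l\operatorname{Re}t+|t|^2\sigma_l^2\big).
\end{equation}
In particular, $\E G_{l,j}=\mu_l^j/j!$. For $l\ge1$, let $T_l$ be the $l$th sum in \eqref{eq:base}. Then
\[
|\E T_l-e^{i\lambda\mu_l}|\le x_l^{p_l}/p_l!\le(ex_l/p_l)^{p_l}\le e^{-p_l}\le m^{-4}.
\]
The levels are independent, so $\E E_\lambda(z)$ is within $(1+m^{-4})^J-1\le Cm^{-3}$ of $\exp(i\lambda\sum_{l\le J}\mu_l)$. By \eqref{eq:kernel}, $|\lambda|\,|f(z)-\sum_{l\le J}\mu_l|\le Cm2^{-Js}\le Cm^{-3}$. This proves the first claim.

For the second claim, fix $l\ge1$ and put $\theta=2^{-l(d+1)}$. Apply the Cauchy--Schwarz inequality, then Parseval's identity on the circle $|t|=\theta|\lambda|$, then \eqref{eq:gen}:
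\[
\E|T_l|^2\le\Big(\sum_{j<p_l}\theta^{-2j}\Big)\,\E\sum_jG_{l,j}^2(\theta\lambda)^{2j}\le\theta^{-2p_l}\exp\big(2\theta x_l+\theta^2\lambda^2\sigma_l^2\big).
\]
Also $\E|G_0(i\lambda)|^2=e^{\lambda^2\sigma_0^2}$. With \eqref{eq:levels}, this gives
\[
\log\E|E_\lambda(z)|^2\le C\gamma^2m+C\sum_{l=1}^J\big(lp_l+x_l+\gamma^2m2^{-l}\big)\le C\gamma m+C(\log m)^3,
\]
because $\sum_ll2^{-ls}<\infty$. The constants do not depend on $\gamma$, and $(\log m)^3\le\gamma m$ for large $m$.
\end{proof}

\subsection{The Pilot Estimates}

For a cell $Q$, put $\zeta_Q=R^2\sup_Q|\hf-f|$. Before clipping, $\hf$ on $Q$ is a combination of boundedly many bounded polynomials. Its coefficients are sample means whose summands have size and variance at most $Ch^{-d}$. Bernstein's inequality and \eqref{eq:kernel} give
\begin{equation}\label{eq:tail}
\Pr(\zeta_Q>xh^s)\le Ce^{-cx^2m}\qquad(x\ge C).
\end{equation}
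Only the sub-Gaussian range of that inequality is needed, since clipping makes $\zeta_Q$ bounded. Call $Q$ \emph{bad} if $\zeta_Q>A/4$, and \emph{good} otherwise. By \eqref{eq:tail}, we can fix $C_2$, independently of $\gamma$, so that
\begin{equation}\label{eq:bad}
\E\big[(\zeta_Q/A)^4\one\{Q\text{ is bad}\}\big]\le Ce^{-m}.
\end{equation}
The marginals have dimension at most $d-1$. The same argument and a union bound show that, on an event $\Omega$ of probability at least $1-1/N$,
\begin{equation}\label{eq:marg}
\|\hq-q\|_\infty\le C\sqrt{\log N}\,N^{-s/(2s+d-1)}\le\delta/m .
\end{equation}
Since $\hI$ is clipped, the complement of $\Omega$ and the failure of the Poisson sampling add $O(1/N)$ to the squared risk. We therefore work on $\Omega$, with exact Poisson processes and without the final clipping.

Put $u=f/\hq-\hr$. On a cell $Q$ we have $|u|\le\zeta_Q$ and $|\rho-\hr-u|\le C\delta/m$. For large $m$, it follows that $|u|$ and $|\rho-\hr|$ are at most $A/2$ on good cells and at most $2\zeta_Q$ on bad cells.

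\subsection{Bias of the MI Estimator}

Let $m$ be $\log N$ or $\log\log N$, and set $\beta=1$ for the class $\Lip$. Write $\E'$ for expectation given the pilots, and put $D^\circ=D-\E'D$. The fluctuation of the last term in \eqref{eq:est} is
\[
\mathcal N(g):=\int\!\!\int_{-A}^A\hq(z)\,r_g(\hr(z),v)\,D^\circ(z,v)\,dv\,dz .
\]

\begin{lemma}\label{lem:bias}
For $\mathcal G=\Lip$ and for $\mathcal G=\Cvx_\beta$,
\[
\E\Big[\one_\Omega\sup_{g\in\mathcal G}|\hI(g)-I(g)-\mathcal N(g)|^2\Big]\le C_\gamma\big(\delta^{2\beta}+1/N\big).
\]
\end{lemma}

\begin{proof}
The definition of $r_g$ gives
\begin{equation}\label{eq:identity}
I(g)=\int\kappa_g(\hr)f+\int\big[g(\hr)-\hr\,\kappa_g(\hr)\big]q+\int q\,r_g(\hr,\rho-\hr).
\end{equation}
On $[R^{-3},R^3]$, the function $\kappa_g$ is monotone and bounded, and $g$ is Lipschitz, uniformly over $\mathcal G$. So $\kappa_g(t)$ and $g(t)-t\kappa_g(t)$ have total variation at most $C$ there. The errors of the two averages in \eqref{eq:est} are thus bounded, for all $g$ at once, by $C$ times the Kolmogorov distances between the empirical and true laws of $\hr$. These have mean square $O(1/N)$ by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}.

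It remains to bound
\[
e(z):=\sup_{g\in\mathcal G}\Big|\hq\int_{-A}^Ar_g(\hr,v)\,\E'D(z,v)\,dv-q\,r_g(\hr,\rho-\hr)\Big| .
\]
In both classes, $r_g(t,0)=0$ and
\begin{equation}\label{eq:r}
|\partial_vr_g(t,v)|\le(A+|v|)^{\beta-1}\ \text{a.e.},\qquad |r_g(t,v+x)+r_g(t,v-x)-2r_g(t,v)|\le2|x|^\beta .
\end{equation}
If $|\omega|\le1/b$, then $|\omega/\hq|\le\gamma/\delta$. So Lemma \ref{lem:base} and Fourier inversion give
\begin{equation}\label{eq:D}
|\E'D(z,v)-\chi_b(u(z)-v)|\le Cm^{-3}/b,\qquad \big(\E'D(z,v)^2\big)^{1/2}\le e^{C_0\gamma m}/b .
\end{equation}
Note that $A\asymp m\delta$ and $A/b\le Cm$. On a good cell we make four replacements.
\begin{enumerate}
\item Replacing $\E'D(z,v)$ by $\chi_b(u-v)$ costs at most $CA^{\beta+1}m^{-3}/b\le C\delta^\beta$.
\item Extending the integral to $\R$ costs at most $Cb^\beta$. Indeed, for $|v|>A$ we have $|r_g(\hr,v)|\le C|v|^\beta\le C|v-u|^\beta$.
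\item Replacing $\int r_g(\hr,v)\chi_b(u-v)\,dv$ by $r_g(\hr,u)$ costs at most $Cb^\beta$, by \eqref{eq:r} and the symmetry of $\chi$.
\item Replacing $\hq\,r_g(\hr,u)$ by $q\,r_g(\hr,\rho-\hr)$ costs at most $CA^{\beta-1}\delta/m\le C\delta^\beta$, by \eqref{eq:marg} and \eqref{eq:r}.
\end{enumerate}
Thus $e\le C_\gamma\delta^\beta$ on good cells. On a bad cell, \eqref{eq:r} and \eqref{eq:D} give $e\le C\zeta_Q^\beta$. By Jensen's inequality and \eqref{eq:bad}, the integral of $e$ over the bad cells has mean square at most $CA^{2\beta}e^{-m}\le C\delta^{2\beta}$.
\end{proof}

\section{Variance Proof}

We begin with the geometric estimate needed at $s=d$. We write $|E|$ for the Lebesgue measure of a set $E$.

\begin{lemma}\label{lem:sard}
Let $d\ge2$, $\|\rho\|_d\le R'$, $h=2^{-n}$ and $A'\le R'h^d$. For a cell $Q$, put $w_Q(y)=|\{z\in Q:|\rho(z)-y|\le A'\}|$. There are $c=c(d)>0$ and $C=C(d,R')$ such that, for large $n$,
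\[
\int_\R\Big(\sum_Qw_Q(y)^2\Big)^{1/2}dy\le Ch^dn^{-c}.
\]
\end{lemma}

\begin{proof}
For a family $\mathcal Q$ of cells, let $S(\mathcal Q)$ be the left side with the sum restricted to $\mathcal Q$. It is subadditive in $\mathcal Q$. Since $\int w_Q=2A'h^d$, we have two bounds.
\begin{itemize}
\item[(a)] $S(\mathcal Q)\le Ch^d\,|\bigcup\mathcal Q|$.
\item[(b)] Suppose that $w_Q\le\eta h^d$ for all $Q\in\mathcal Q$, and that these functions vanish outside a common set of measure $L$. Then $S(\mathcal Q)\le Ch^d\sqrt{\eta L}$, by the Cauchy--Schwarz inequality.
\end{itemize}
On each cell, $\rho$ has a Taylor polynomial $P$ of degree at most $d-1$ with $|\rho-P|\le Ch^d$ and $|\nabla\rho-\nabla P|\le Ch^{d-1}$. Call a cell \emph{steep} if the oscillation of $\rho$ on it exceeds $nh^d$, and \emph{flat} otherwise.

\emph{Steep cells.} The Remez inequality of \cite{BG} states that $\sup_Q|P|\le(4d|Q|/|E|)^{j}\sup_E|P|$ for a polynomial $P$ of degree at most $j$ and a measurable subset $E$ of a cube $Q$. On a steep cell, $\sup_Q|P-y|\ge nh^d/4$ for every $y$. On the set defining $w_Q(y)$ we have $|P-y|\le Ch^d$. Hence $w_Q\le Cn^{-1/(d-1)}h^d$. By (b) with $L\le C$, the steep cells contribute at most $Ch^dn^{-1/(2d-2)}$.

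\emph{Choice of an intermediate scale.} Let $\mathcal Z$ be the union of the flat cells. Equivalence of norms on polynomials gives
\begin{equation}\label{eq:flat}
|\nabla\rho|\le Cnh^{d-1}\quad\text{on }\mathcal Z .
\end{equation}
Let $H_i$ be the conditional expectation of $\one_{\mathcal Z}$ on the dyadic cubes of side $2^{-i}$. Put $j=\lceil(\log_2n)/(2d)\rceil$ and $\theta=2^{-j}\asymp n^{-1/(2d)}$. The increments $H_j-H_0,\ H_{2j}-H_j,\dots$ are orthogonal, and their squared norms sum to at most $1$. So there is an $i$ with
\[
i+j\le n/2,\qquad\int(H_{i+j}-H_i)^2\le4j/n .
\]
Put $\ell=2^{-i}$. Call a dyadic cube $U$ of side $\ell$ \emph{full} if each of its dyadic subcubes of side $\theta\ell$ contains a flat cell.

\emph{Flat cells outside full cubes.} Suppose that $U$ is not full, and let $\pi_U$ be the value of $H_i$ on $U$. Then $H_{i+j}$ vanishes on one of the subcubes, so $\int_U(H_{i+j}-H_i)^2\ge\theta^d|U|\pi_U^2$. The flat cells in such cubes therefore have total volume
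\[
\sum_U|U|\pi_U\le\Big(\sum_U|U|\pi_U^2\Big)^{1/2}\le\Big(\frac{4j}{n\theta^d}\Big)^{1/2}\le Cn^{-1/5}.
\]
By (a), they contribute at most $Ch^dn^{-1/5}$.

\emph{Flat cells in full cubes.} We claim that $|\nabla\rho|\le C(\theta\ell)^{d-1}$ throughout a full cube $U$. Every point of $U$ lies in a cube $U'\subset U$ made of $T^d$ of the subcubes, where $T$ is a constant to be chosen. On $U'$, a first partial derivative of $\rho$ is within $C(T\theta\ell)^{d-1}$ of a polynomial $P$ of degree at most $d-2$. Since $\theta\ell\ge\sqrt h$, \eqref{eq:flat} shows that $|P|\le C(T\theta\ell)^{d-1}$ at some point of each subcube. Equivalence of norms gives $|\nabla P|\le C_d\sup_{U'}|P|/(T\theta\ell)$ on $U'$. Hence
\[
\sup_{U'}|P|\le C(T\theta\ell)^{d-1}+C_d\sqrt d\,T^{-1}\sup_{U'}|P| .
\]
Taking $T=\lceil2C_d\sqrt d\,\rceil$ proves the claim.

It follows that $\rho(U)$ is an interval of length at most $C\theta^{d-1}\ell^d$. The same bound holds for its $A'$-neighborhood, since $h\le\theta\ell$. There are at most $\ell^{-d}$ full cubes, so (b) applies with $\eta=1$ and $L\le C\theta^{d-1}$. These cells contribute at most $Ch^dn^{-(d-1)/(4d)}$.
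\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:convex} and \ref{thm:spectrum}]
For $\Lip$ with $s>d$, take $m=1$ and use the plug-in estimator $\int\hq\,g(\hr)$. Its error is at most $C\int(|\hf-f|+|\hq-q|)$ for all $g\in\Lip$. By \eqref{eq:tail} and \eqref{eq:marg}, its risk is at most $C\delta_N(1)$.

In the other cases, Lemma \ref{lem:bias} reduces the problem to bounding $\sup_g|\mathcal N(g)|$. For $|v|\le A$, write $r_g(t,v)=\int g'(t+x)\psi(x,v)\,dx$. For $\Lip$ the kernel is
\[
\psi(x,v)=\one\{0<x\le v\}-\one\{v<x\le0\},
\]
and for $\Cvx_\beta$ we subtract $\frac v{2A}\one\{|x|\le A\}$ from it. In both cases $|\psi|\le2\cdot\one\{|x|\le A\}$, and
\begin{equation}\label{eq:W}
\mathcal N(g)=\int g'(y)W(y)\,dy,\qquad W(y):=\int\!\!\int_{-A}^A\hq(z)\,\psi(y-\hr(z),v)\,D^\circ(z,v)\,dv\,dz .
\end{equation}
The process $W$ does not depend on $g$ and is supported in a fixed bounded interval.

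Put $B=me^{C_0\gamma m}$ and $\widehat w_Q(y)=|\{z\in Q:|\hr(z)-y|\le A\}|$. Given the pilots, the cells make independent centered contributions to $W(y)$. Minkowski's inequality within each cell and \eqref{eq:D} give the first of the bounds
\begin{equation}\label{eq:varW}
\E'W(y)^2\le CB^2\sum_Q\widehat w_Q(y)^2,\qquad\int\sum_Q\widehat w_Q(y)^2\,dy\le2Ah^d .
\end{equation}
The second holds because $\widehat w_Q\le h^d$ and $\int\widehat w_Q=2Ah^d$.

\emph{The class $\Cvx_\beta$, with $m=\log N$.} Here $\int\psi(x,v)\,dx=0$. So $\overline W(y):=\int_{-\infty}^yW$ has the form \eqref{eq:W} with a kernel bounded by $4A\cdot\one\{|x|\le A\}$. As in \eqref{eq:varW},
\[
\E'\int W^2\le CB^2Ah^d,\qquad\E'\int\overline W^2\le CB^2A^3h^d .
\]
Integration by parts gives $\mathcal N(g)=-\int\overline W\,dg'$. Divide the bounded interval that supports $\overline W$ into intervals $U_j$ of length $A$. The positive measure $dg'$ gives each of them mass at most $A^{\beta-1}$, and gives their union mass at most $C$. Moreover,
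\[
\sup_{U_j}\overline W^2\le\frac2A\int_{U_j}\overline W^2+2A\int_{U_j}W^2 .
\]
The Cauchy--Schwarz inequality now yields
\[
\E'\sup_g\mathcal N(g)^2\le CA^{\beta-1}\,\E'\sum_j\sup_{U_j}\overline W^2\le CB^2A^{\beta+1}h^d .
\]
For $\beta=1$, this is at most $C\delta^2m^4N^{2C_0\gamma}h^d$. For $\beta>1$, it is at most $CN^{-1}m^3N^{2C_0\gamma}A^{\beta-1}$, because $A^2h^d\asymp m/N$. Both $h$ and $A$ are bounded by negative powers of $N$. For small $\gamma$, the two bounds are therefore $O(\delta^2)$ and $O(1/N)$. This proves the upper bound in Theorem \ref{thm:convex}.

\emph{The class $\Lip$, with $s\le d$.} Here $\sup_g|\mathcal N(g)|\le\int|W|$. By Minkowski's inequality and \eqref{eq:varW},
\[
\Big(\E'\sup_g\mathcal N(g)^2\Big)^{1/2}\le CB\widehat S,\qquad\widehat S:=\int\Big(\sum_Q\widehat w_Q(y)^2\Big)^{1/2}dy .
\]
We claim that $(\E\one_\Omega\widehat S^2)^{1/2}\le CAe^{-cm}$, with $c$ independent of $\gamma$.

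If $s<d$ and $m=\log N$, then \eqref{eq:varW} gives $\widehat S\le C\sqrt{Ah^d}\le CAh^{(d-s)/2}$, which proves the claim.

Suppose that $s=d$ and $m=\log\log N$. On good cells, $\widehat w_Q\le w_Q$, where $w_Q$ is as in Lemma \ref{lem:sard} with $A'=2A$. Let $V$ be the total volume of the bad cells. Then $\widehat S\le CAn^{-c}+2AV$. We have $n\asymp e^m$, and $\E V^2\le\E V\le Ce^{-m}$ by \eqref{eq:bad}. This proves the claim.

In both cases the fluctuation has root mean square at most $CBAe^{-cm}\le C\delta m^2e^{(C_0\gamma-c)m}$. For $\gamma<c/C_0$, this is $O(\delta)$.
\end{proof}

\section{Optimality of the Rates}

Let $\mathbf e$ and $\mathbf e'$ be one half of the first coordinate vectors of $X$ and of $Y$. For a smooth function $F$ on $\R^d$ supported in $[0,1/2]^d$, put
\[
F^\sharp(z)=F(z)-F(z-\mathbf e)-F(z-\mathbf e')+F(z-\mathbf e-\mathbf e').
\]
The four terms live on cubes with disjoint interiors. The integrals of $F^\sharp$ in $x$ and in $y$ vanish. So if $|F|\le1$, then $f=1+F^\sharp$ is a density with uniform marginals, and $\rho=f$. It belongs to $\mathcal P$ if $\|F\|_s$ is at most a small constant.

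Fix a nonzero smooth function $0\le\varphi\le1$ supported in $(0,1)^d$. Let $\varphi_Q$ be its rescaling to a cube $Q$ of side $h$. In this appendix, $h$ and $n$ are chosen anew. Given a base function $F_0$ and cubes $Q\subset[0,1/2]^d$ with disjoint interiors, define
\[
F_\xi=F_0+a\sum_Q\xi_Q\varphi_Q,\qquad f_\xi=1+F_\xi^\sharp,\qquad a=c_1h^s,\qquad\xi_Q\in[-1,1].
\]
The bumps have disjoint supports, so $\|F_\xi-F_0\|_s\le Cc_1$. We always take the constant $c_1$ small.

\begin{lemma}\label{lem:moments}
For $\beta\in[1,2)$ there are $c,M_0>0$ with the following property. Suppose that $|F_0|\le1/2$ and $a\le1/2$, that the cubes are divided into groups of $M\ge M_0$ cubes each, and that $Na^2h^d\le c\log M$. Then there is a finitely supported prior on $\xi$ such that, for every group $\Gamma$, every estimator of
\[
S_\Gamma(\xi)=\sum_{Q\in\Gamma}|\xi_Q|^\beta
\]
from $N$ samples of $f_\xi$ has mean absolute error at least $cM(\log M)^{-\beta}$.
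\end{lemma}

\begin{proof}
Put $p=\lceil\log(8M)\rceil$. The uniform distance on $[-1,1]$ from $|x|^\beta$ to the polynomials of degree at most $p$ is at least $cp^{-\beta}$ \cite{Bern}. By duality and Chebyshev alternation, there are finitely supported probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same moments up to order $p$ and with
\[
\varepsilon:=\int|x|^\beta\,d(\nu_1-\nu_0)\ge cp^{-\beta}.
\]
Independently for each group, draw a fair bit $\iota$, and then draw the coordinates $\xi_Q$ of that group independently from $\nu_\iota$.

First suppose that we observe a Poisson process with intensity $2Nf_\xi$. Its restriction to the four copies of $Q$ depends only on $x=\xi_Q$. Since $\int\varphi_Q^\sharp=0$, the likelihood ratio of this restriction with respect to $x=0$ is $\Lambda_x=\prod_Z(1+ax\varphi_Q^\sharp(Z)/f_0(Z))$. Under $x=0$,
\[
\E\Lambda_x\Lambda_{x'}=e^{\tau xx'},\qquad\tau=2Na^2\int\frac{(\varphi_Q^\sharp)^2}{f_0}\le16Na^2h^d\le e^{-3}p,
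\]
if $c$ is small. Expanding the exponential and using the matching moments,
\[
\E\Big(\int\Lambda_x\,d(\nu_1-\nu_0)(x)\Big)^2\le4\sum_{j>p}\frac{\tau^j}{j!}\le4\sum_{j>p}e^{-2j}\le4e^{-2p}.
\]
So the two mixtures for one cube are within $e^{-p}$ in total variation. The two laws of the whole process, given the bit of $\Gamma$, are then within $Me^{-p}\le1/8$.

The total number of points is independent of $\xi$ and is at least $N$ with probability at least $1/2$. On that event we can extract a sample of size $N$. The two laws of such a sample are thus within $1/4$, and every test of the bit errs with probability at least $3/8$.

By Chebyshev's inequality, $S_\Gamma$ is within $M\varepsilon/4$ of its mean given the bit, except with probability $16/(M\varepsilon^2)$. This is at most $1/8$ for $M\ge M_0$. The two means differ by $M\varepsilon$. Thresholding an estimator at their midpoint shows that its error is at least $M\varepsilon/4$ with probability at least $1/4$.
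\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:convex}]
Take $F_0=0$, $h\asymp(\log N/N)^{1/(2s+d)}$, and a single group of $M\asymp h^{-d}$ cubes. Then $\log M\asymp\log N$, so Lemma \ref{lem:moments} applies for small $c_1$. We have $I(g_\beta)=4a^\beta h^d(\int\varphi^\beta)S_\Gamma$. Hence the risk is at least $c(a/\log N)^\beta\asymp\delta_N(\log N)^\beta$.

Next take $F=t\varphi(2\,\cdot)$ with $t=t_0$ or $t=t_0+N^{-1/2}$, where $t_0>0$ is a small constant. The two values of $I(g_\beta)$ differ by at least $cN^{-1/2}$. The Kullback--Leibler divergence between the two laws of the sample is bounded. Le Cam's two-point bound gives a risk of at least $cN^{-1/2}$. Finally, $\Risk(\{g_\beta\})\le4\Risk(\Cvx_\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
We may clip $\hI_N$ to $[0,2]$. Let $\mathcal X$ be the set of $F\in C^\infty(\R^d)$ supported in $[0,1/2]^d$ with $|F|\le1/2$. It is a complete metric space in the $C^\infty$ topology. For each $N$, the MSE at $1+F^\sharp$ is continuous in $F$.

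Suppose that the corollary fails. By Baire's theorem, the MSE is at most $C/N$, for all $N$, uniformly on a nonempty open set $\mathcal O\subset\mathcal X$. Take a member of $\mathcal O$, contract it slightly toward the center of $[0,1/2]^d$, and reduce its height slightly. This gives $F_0\in\mathcal O$ that has $\sup|F_0|<1/2$ and vanishes on some cube $U\subset[0,1/2]^d$. For some finite $s$ and some $\eta>0$, the set $\mathcal O$ contains every $F\in\mathcal X$ with $\|F-F_0\|_s\le\eta$.

Repeat the first part of the preceding proof with this $s$ and this $F_0$, placing the cubes inside $U$. For small $c_1$, every $F_\xi$ lies in $\mathcal O$. The base function only adds a constant to $I(g_1)$. So the worst MSE on $\mathcal O$ is at least $c\,\delta_N(\log N)^2$, which is not $O(1/N)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:spectrum}]
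For $s<d$, use $g_1\in\Lip$ and Theorem \ref{thm:convex}. From now on let $s\ge d$.

\emph{A staircase in one variable.} For $0\le j<2^n$ with binary expansion $j=\sum_ij_i2^i$, put $V(j)=\sum_ij_i2^{id}$. For $j\ge1$, let $\nu(j)$ be the exponent of $2$ in $j$. Then $1\le V(j)-V(j-1)\le2^{\nu(j)d}$. Define
\[
T=\sum_{j=1}^{2^n-1}2^{\nu(j)d/s}=2^{n-1}\sum_{\nu=0}^{n-1}2^{-\nu(1-d/s)},\qquad w=T^{-s}.
\]
Thus $T\asymp2^n$ if $s>d$, and $T=n2^{n-1}$ if $s=d$.

Divide $[1/8,3/8]$ into $2^n$ plateaus of length $2^{-n}/8$, separated by gaps. The gap before plateau $j\ge1$ has length $\ell_j=2^{\nu(j)d/s}/(8T)$. Let $\Psi=wV(j)$ on plateau $j$. Across each gap, interpolate by a rescaled copy of a fixed smooth increasing step that is constant near its endpoints. Extend $\Psi$ by constants to $\R$.

The rise across gap $j$ is at most $(8\ell_j)^s$. So $\Psi'$ is a sum of disjointly supported bumps with widths $\ell_j$ and heights $O(\ell_j^{s-1})$. Also $0\le\Psi\le w2^{nd}\le C$. Since $s\ge2$, it follows that $\|\Psi\|_s\le C$.

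\emph{A staircase in $d$ variables.} Let $\eta\ge0$ be a fixed smooth function that is supported in $(0,1/2)^d$ and equals $1$ on $[1/8,3/8]^d$. For a small constant $c_2$, put
\[
F_0(z)=c_2\,\eta(z)\Big(w+\sum_{i=1}^d2^{i-1}\Psi(z_i)\Big).
\]
Then $F_0\ge0$ and $\|F_0\|_s\le Cc_2$. The products of plateaus are $2^{nd}$ cubes $\Gamma$ of total volume $8^{-d}$. On each of them, $F_0$ takes a constant value $t_\Gamma$. The map $(j^{(1)},\dots,j^{(d)})\mapsto\sum_i2^{i-1}V(j^{(i)})$ interleaves binary digits, so it is injective. The values $t_\Gamma$ are therefore distinct positive integer multiples of $c_2w$.

\emph{The perturbation.} Divide each $\Gamma$ into a group of $M=K^d$ cubes of side $h=2^{-n}/(8K)$. If $s>d$, let $K$ be a fixed integer with $K^d\ge M_0$, and let $m=1$. If $s=d$, let $K=n$ and $m=\log\log N$. Take the smallest $n$ with $Nh^{2s+d}\le m$. In both cases,
\[
h\asymp(m/N)^{1/(2s+d)},\qquad\log M\asymp m,\qquad w\ge ch^s .
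\]
For small $c_1$, it follows that $f_\xi\in\mathcal P$, that $2a\le c_2w$, and that Lemma \ref{lem:moments} applies with $\beta=1$. In particular, $F_\xi\ge0$.

\emph{The test functions.} Let $g_\Gamma(t)=(a-|t-1-t_\Gamma|)_+$. The supports of these functions lie in $(1,\infty)$ and have disjoint interiors. Hence the finite set $\mathcal G$ of signed sums $\sum_\Gamma\pm g_\Gamma$ is contained in $\Lip$.

Write $I_\xi$ for the MI under $f_\xi$. Only the two positive copies of $F_\xi$ contribute to $I_\xi(g_\Gamma)$. The function $g_\Gamma(1+F_\xi)$ equals $a-a|\xi_Q|\varphi_Q$ on a cube $Q$ of $\Gamma$. It vanishes on the other plateaus and does not depend on $\xi$ elsewhere. Therefore
\[
I_\xi(g_\Gamma)=I_0(g_\Gamma)-2ah^d\Big(\int\varphi\Big)S_\Gamma(\xi).
\]
Given any estimator $\hI$, let $\widehat\xi$ minimize $\max_{g\in\mathcal G}|\hI(g)-I_{\xi'}(g)|$ over $\xi'$ in the support of the prior. By the triangle inequality,
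\[
\sup_{g\in\Lip}|\hI(g)-I_\xi(g)|\ge\frac12\max_{g\in\mathcal G}|I_{\widehat\xi}(g)-I_\xi(g)|=ah^d\Big(\int\varphi\Big)\sum_\Gamma|S_\Gamma(\widehat\xi)-S_\Gamma(\xi)| .
\]
By Lemma \ref{lem:moments}, the right side has expectation at least $c\,ah^d2^{nd}M/\log M$. Since $h^d2^{nd}M=8^{-d}$, this is of order $h^s/m\asymp\delta_N(m)$.
\end{proof}

\end{document}
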